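# Identification and Optimal Rates for Function-on-Function Regression with Interaction under Unknown Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study function-on-function regression on the product of two independent functional predictors, each observed once with an independent error process of unknown distribution. We show that the interaction can take the place of replicates and instruments. If the trivariate coefficient satisfies an algebraic condition, which we call being quadric-free, then it is identified together with both error covariance operators. No parametric form is assumed for any distribution. We require fourth moments, a bounded noise-to-signal ratio, and predictors that have bounded kurtosis and stay away from quadric hypersurfaces. For Gaussian predictors and errors of comparable size, the algebraic condition is also necessary. For Gaussian predictors, we construct an estimator from two linear least squares problems. Under moment bounds and a two-sided link condition of order $\alpha>2\omega+1/2$, it attains the minimax prediction rate $n^{-2\omega/(2\omega+2\alpha+1)}$ over a tensor product reproducing kernel Hilbert space ball of smoothness $\omega\ge1$. We also exhibit, around every nonzero coefficient in that space, Gaussian models over which no estimator improves on $n^{-\omega/(2\omega+1)}$.

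*Key words and phrases:* Errors in variables, Functional interaction, Function-on-function regression, Identification, Minimax convergence rate, Tensor product.

## 1. Introduction

Functional predictors are often recorded with errors that are themselves stochastic processes. In this article, we consider the interaction model of Jin, Sun and Du (2023),
$$Y(t)=\iint X(r)Z(s)\beta(t,r,s)\,dr\,ds+\epsilon(t),\qquad t\in[0,1],\tag{1.1}$$
where $X$ and $Z$ are independent. We also consider its version with free main effects,
$$Y(t)=\beta_0(t)+\int X(r)\beta_x(t,r)\,dr+\int Z(s)\beta_z(t,s)\,ds+\iint X(r)Z(s)\beta(t,r,s)\,dr\,ds+\epsilon(t).\tag{1.2}$$
The data are $n$ independent copies of $(Y,U,V)$, where
$$U=X+\tau,\qquad V=Z+\upsilon,\tag{1.3}$$
and the laws of the error processes $\tau$ and $\upsilon$ are unknown.

Jin et al. (2023) apply penalized least squares to the surrogates, and state that it retains the error-free rate when the errors are dominated by the signals. Domination does not remove attenuation, however. If $\tau$ and $\upsilon$ are independent copies of centered $X$ and $Z$, then $E(X\mid U)=U/2$ and $E(Z\mid V)=V/2$, so $E(Y\mid U,V)$ has coefficient $\beta/4$. Their rate is thus best read as concerning the regression on the surrogates. We ask whether $\beta$ itself can be recovered from these data, and at what cost.

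A scalar calculation suggests that it can. If $Y=\beta XZ+\epsilon$ with $\beta\neq0$ and centered normal predictors, then
$$E(YUV)=\beta\sigma_x^2\sigma_z^2,\qquad \operatorname{Cov}(Y^2,V^2)=2\beta^2\sigma_x^2\sigma_z^4,$$
and these two moments determine $\sigma_x^2$. Each predictor calibrates the other through the heteroscedasticity that it creates. Calculations of this kind are familiar for normal latent interactions (Kenny and Judd, 1984; Mooijaart and Satorra, 2012) and for polynomial structural models (Huang and Huwang, 2001). Without normality, unknown cumulants enter the second equation. With functional predictors, each unknown variance becomes an operator.

Existing corrections for functional errors rely on further structure. Chakraborty and Panaretos (2017) treat linear and quadratic regression with a finite-rank predictor and a banded error covariance. Chen, Guo and Qiao (2022) use serial dependence between curves. For interaction models, Luo and Qi (2019) study identifiability when the predictors are observed exactly.

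Identification without side information has mainly been studied in finite dimensions. Geary (1941) introduced the use of higher cumulants. Reiersøl (1950) characterized identification of a straight line, and Schennach and Hu (2013) treated a nonlinear function of one mismeasured scalar. Ben-Moshe, D'Haultfœuille and Lewbel (2017) allow interactions with correctly measured covariates. Ben-Moshe (2021) characterized the linear model with several mismeasured regressors, and noted that the nonlinear case had not been treated. The closest general result that we know is that of Gassiat, Le Corff and Lehéricy (2022). It covers nonlinear regression on a mismeasured vector under a nondegeneracy condition, provided that the regressor and the regression term have tails lighter than Gaussian.

In this paper, the predictors may be infinite-dimensional and heavy-tailed, and the error covariances have no prescribed structure beyond being dominated by the signal covariances. Our results are as follows.

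1. Under the moment and nondegeneracy conditions (C1)–(C3), a quadric-free coefficient in (1.1) is identified, as are both error covariances. The same holds in (1.2) for predictors without skewness.
2. For Gaussian predictors and errors of comparable size, a nonzero coefficient that is not quadric-free is not identified among finite-variance coefficients.
3. For Gaussian predictors, under smoothness, moment and link conditions, we determine the minimax prediction rate and attain it with an explicit estimator.
4. In Gaussian neighborhoods of any nonzero smooth coefficient, ignorance of the error covariance at least halves the exponent of the rate available with known covariances.

Section 2 treats identification, and Section 3 constructs the estimator. Section 4 gives the rates. Section 5 contains exact examples showing the role of the assumptions, and Section 6 concludes. All proofs are in the Supplementary Material, which follows the text.

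## 2. Identification of Function-on-Function Regression with Mismeasured Interaction

Let $Y,X,Z$ take values in $H_y,H_x,H_z$, each of which is $L^2[0,1]$ or a finite-dimensional space. We write $C_X$ for the covariance operator of $X$, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. A *structure* consists of the coefficients and the laws of $X,Z,\tau,\upsilon,\epsilon$.

Define the standardized predictor by $\xi(C_X^{1/2}f)=\langle X-EX,f\rangle$, extended to $H_x$ by continuity, so that $E\xi(h)^2=\|h\|^2$. For $S=\sum s_i\,h_i\otimes h_i$, put $\xi[S]=\sum s_i\xi(h_i)^2$. Define $\zeta$ from $Z$ in the same way. We assume the following, for some finite $\kappa$.

**(C1)** $X,Z,\tau,\upsilon,\epsilon$ are independent, and the last three are centered. The norms of the first four have finite fourth moments, and $E\|\epsilon\|^2<\infty$.

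**(C2)** $C_X$ and $C_Z$ are injective, $C_\tau\le\kappa C_X$, and $C_\upsilon\le\kappa C_Z$.

**(C3)** For all $h$, all real $c$, and all self-adjoint $S$ of finite rank,
$$E\xi(h)^4\le\kappa\|h\|^4,\qquad E\{\xi[S]+\xi(h)+c\}^2\ge\kappa^{-1}\|S\|_2^2,$$
and likewise for $\zeta$.

Assumption (C2) is a mean-square counterpart of the signal-to-noise condition of Jin et al. (2023). The first part of (C3) is the usual kurtosis bound (Cai and Yuan, 2012). In finite dimensions, the second part says only that the predictor is not concentrated on a quadric, so it holds for every law with a density.

In any dimension, (C3) holds for Gaussian processes and for their scale mixtures with finite fourth moments. It also holds for independent scores with skewnesses $s_j$ and bounded kurtoses $m_j$, provided that $\inf_j(m_j-1-s_j^2)>0$.

For $y\in H_y$, let $\beta_y:H_z\to H_x$ have kernel $\int y(t)\beta(t,r,s)\,dt$, and put $B_y=C_X^{1/2}\beta_yC_Z^{1/2}$. Both models take the form
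$$\langle Y,y\rangle=a_y+\xi(b_y)+\zeta(b'_y)+\xi(B_y\zeta)+\langle\epsilon,y\rangle.\tag{2.4}$$
For centered predictors in (1.1), we also admit *generalized coefficients*. These are the linear maps $y\mapsto B_y$ with $\sum_l\|B_{\psi_l}\|_2^2<\infty$ for an orthonormal basis $\{\psi_l\}$. They form the completion of the square integrable kernels in the prediction norm.

**Definition 1.** The coefficient $\beta$ is *quadric-free* if zero is the only bounded self-adjoint operator $\Delta$ on $H_x$ satisfying
$$\langle B_yg,\Delta B_yg\rangle=0\quad\text{for all }y\in H_y,\ g\in H_z,$$
and the same holds on $H_z$ with $B_y^*$ in place of $B_y$.

This is a property of the observed law. Indeed, by (C2), the standardized cross-moment of $\langle Y,y\rangle$, $U$ and $V$ differs from $B_y$ by fixed invertible factors on the left and right.

A sufficient condition is that one slice $\beta_y$ be injective with dense range. On $L^2[0,1]$, this holds almost surely when $\beta$ is drawn from a centered Gaussian measure whose covariance is a tensor product of three injective operators. In that case, the rescaled columns of a slice are an i.i.d. sequence with full support, and so are its rows.

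**Theorem 1.** *Let two structures satisfy (C1)–(C3) and generate the same law of $(Y,U,V)$, and let the first have a quadric-free $\beta$. Suppose that either*

*(a) both follow (1.1), with arbitrary means of the predictors; or*

*(b) both follow (1.2), and all third central moments of $X$ and of $Z$ vanish in the first.*

*Then the two structures have the same coefficient functions and the same $C_X$, $C_Z$, $C_\tau$ and $C_\upsilon$.*

**Theorem 2.** *In model (1.1), let $X,Z,\tau,\upsilon$ be centered Gaussian and satisfy (C1) and (C2), with $C_\tau\ge\kappa^{-1}C_X$ and $C_\upsilon\ge\kappa^{-1}C_Z$. If $\beta\ne0$ is not quadric-free, then there is a continuum of structures of the same kind, with distinct generalized coefficients, that generate the same law of $(Y,U,V)$.*

In the linear model, normality alone can destroy identification. Here, one algebraic condition is necessary in the Gaussian case and sufficient for all laws satisfying (C1)–(C3).

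## 3. Estimation

From now on, we consider (1.1) with centered Gaussian predictors. The errors need not be Gaussian.

Let $\{\psi_l\}$, $\{\phi_j\}$, $\{\chi_k\}$ be the orthonormal eigenbases of the three marginal reproducing kernels. Let $d_j,d'_k$ be known, positive, square summable sequences that give the order of magnitude of the scores. Put
$$Y_l=\langle Y,\psi_l\rangle,\qquad x_j=\langle X,\phi_j\rangle/d_j,\qquad u_j=\langle U,\phi_j\rangle/d_j,$$
and define $z_k,v_k$ analogously. Then $Y_l=x^T\theta_lz+\epsilon_l$, where $\theta_{ljk}=d_jd'_k\langle\beta,\psi_l\otimes\phi_j\otimes\chi_k\rangle$.

The covariance matrices $\Sigma_x,\Sigma_z,\Sigma_u,\Sigma_v$ are unknown and need not commute. Write $P=\Sigma_x^{-1}$ and $Q=\Sigma_z^{-1}$. Independence gives
$$G_l:=E(Y_luv^T)=\Sigma_x\theta_l\Sigma_z,\qquad\text{so}\qquad \theta_l=PG_lQ.\tag{3.5}$$

Given $(Z,\upsilon)$, the mean of $Y_lY_{l'}$ is $z^T\theta_l^T\Sigma_x\theta_{l'}z$ plus a constant. The Gaussian fourth moment formula therefore gives
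$$M_{ll'}:=\tfrac12\operatorname{Cov}(Y_lY_{l'},vv^T)=(\mathcal AP)_{ll'},\qquad(\mathcal A\Delta)_{ll'}:=\tfrac12(G_l^T\Delta G_{l'}+G_{l'}^T\Delta G_l).\tag{3.6}$$
Thus $P$ solves a *linear* equation with observable coefficients. So does $Q$, after exchanging the two predictors.

Fix an integer $J$. Let $\hat G_l$ and $\hat M_{ll'}$ be the sample versions of the leading $J\times J$ blocks of $G_l$ and $M_{ll'}$, and form $\hat{\mathcal A}$ from the $\hat G_l$. Let $\hat P$ be the minimum norm solution of
$$\min_{\Delta=\Delta^T\in\mathbb R^{J\times J}}\ \sum_{l,l'}\|\hat M_{ll'}-(\hat{\mathcal A}\Delta)_{ll'}\|_2^2.\tag{3.7}$$
This is a finite problem, because the observed responses span at most $n$ dimensions. Define $\hat Q$ symmetrically. With smoothness indices $\omega$ and $\nu$ introduced below, the estimator $\hat\beta$ has coordinates
$$\hat\theta_{ljk}=(\hat P\hat G_l\hat Q)_{jk}\quad\text{on }\ \mathcal I=\{(l,j,k):l^{\nu/\omega}jk\le J\},\tag{3.8}$$
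and zero elsewhere.

## 4. Optimal Rate for Mean Prediction

### 4.1 Notation and Excess Risk

We use the excess risk of Jin et al. (2023),
$$\mathcal E(\hat\beta)=\int E^*\Big\{\iint U(r)V(s)(\hat\beta-\beta)(t,r,s)\,dr\,ds\Big\}^2dt,$$
where $E^*$ averages over a new observation. Under (C4) below, $\mathcal E(\hat\beta)$ is within constant factors of $\sum(\hat\theta_{ljk}-\theta_{ljk})^2$. The same is true if $(U,V)$ is replaced by $(X,Z)$.

Smoothness is measured by
$$\|\theta\|_K^2=\sum_{l,j,k}l^{2\nu}(jk)^{2\omega}\theta_{ljk}^2,\qquad \omega\ge1,\quad\nu>1/2.$$
Suppose that the marginal kernels have eigenvalues of orders $l^{-2\nu}$, $j^{-2m}$, $k^{-2m}$, and that $d_j\asymp d'_j\asymp j^{-a}$. Then $\|\cdot\|_K$ is equivalent to the tensor product reproducing kernel Hilbert space norm, with $\omega=m+a$. The restrictions on $\omega$ and $\nu$ then follow from summability.

Finally, let $\Lambda=\operatorname{diag}(j^\alpha)$, and let $\mathcal A_J$ be formed as in (3.6) from the leading $J\times J$ blocks of the $G_l$.

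### 4.2 Asymptotic Results

Let $\mathcal M$ be the class of structures of model (1.1) that satisfy (C1) and the following assumptions.

**(C4)** $X$ and $Z$ are centered Gaussian, $\kappa^{-1}I\le\Sigma_x\le\Sigma_u\le\kappa I$, and $\kappa^{-1}I\le\Sigma_z\le\Sigma_v\le\kappa I$.

**(C5)** $E\|\epsilon\|^8\le\kappa$. For all finite symmetric matrices $S$, $E\{u^TSu-E(u^TSu)\}^4\le\kappa\|S\|_2^4$, and likewise for $v$.

**(C6)** $\|\theta\|_K^2\le\kappa$.

**(C7)** For all $h$, all $J$, and all symmetric $J\times J$ matrices $\Delta$,
$$\sum_l\|G_l^Th\|^2\le\kappa\|\Lambda^{-1}h\|^2,\qquad\|\mathcal A_J\Delta\|_2\ge\kappa^{-1}\|\Lambda^{-1}\Delta\Lambda^{-1}\|_2.$$
The same holds with every $G_l$ transposed.

Assumption (C7) is a quantitative form of Definition 1 and concerns observable moments only. It is a link condition of the type used for inverse problems with an estimated operator (Hoffmann and Reiss, 2008; Chen and Reiss, 2011). For example, it holds if $G_1=\Lambda^{-1}$ and the other slices respect the upper bounds.

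**Theorem 3.** *Let $\alpha\ge\omega+1/2$ and $J\asymp n^{1/(2\omega+2\alpha+1)}$. The estimator (3.8) satisfies*
$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\mathcal M}\mathbb P\{\mathcal E(\hat\beta)\ge An^{-2\omega/(2\omega+2\alpha+1)}\}=0.$$

**Theorem 4.** *(i) If $\alpha>2\omega+1/2$ and $\kappa$ is sufficiently large, then*
$$\lim_{a\to0}\liminf_{n\to\infty}\inf_{\tilde\beta}\sup_{\mathcal M}\mathbb P\{\mathcal E(\tilde\beta)\ge an^{-2\omega/(2\omega+2\alpha+1)}\}=1,$$
*where the infimum is over all estimators.*

*(ii) Fix any $\theta^0$ with $0<\|\theta^0\|_K<\infty$ and any $0<r<1/2$. Let $\mathcal N$ consist of the structures with centered Gaussian $X,Z,\tau,\upsilon$, independent $\epsilon_l\sim N(0,l^{-2\nu})$, and*
$$\Sigma_u=\Sigma_v=2I,\quad\Sigma_z=I,\quad\|\Sigma_x-I\|\le r,\quad\|\theta-\theta^0\|_K\le r.$$
*Then the limit in (i) holds with $\mathcal N$ in place of $\mathcal M$ and with the rate $n^{-\omega/(2\omega+1)}$.*

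The restriction $\alpha>2\omega+1/2$ is exactly the condition for the diagonal slice $\Lambda^{-1}$ to have finite $K$-norm. In this range, Theorems 3 and 4(i) give the minimax rate, with no logarithmic gap. The ill-posedness comes from the coefficient itself: a rapidly decaying interaction calibrates the high frequencies poorly.

For comparison, suppose that $\Sigma_x$ and $\Sigma_z$ were known. The sample means of $Y_l(Pu)_j(Qv)_k$ are unbiased for $\theta_{ljk}$. Keeping those with $jk\le J$ gives risk $O(n^{-1}J\log J+J^{-2\omega})$, and hence the rate $(n/\log n)^{-2\omega/(2\omega+1)}$. By Theorem 4(ii), not knowing one error covariance costs at least a square root, up to the logarithm, near every nonzero coefficient.

## 5. Examples

**Example 1 (spanning is not enough).** Let $X\in\mathbb R^2$, let $Z$ be a $2\times2$ matrix, and let $Y=ZX+\epsilon$, with standard Gaussian predictors and errors. The vectors $B_y^*h=yh^T$ span $H_z$, so every direction of $Z$ affects the response. However, they all lie on the quadric $\det=0$. By Theorem 2, the coefficient is not identified.

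**Example 2 (the lower bound in (C3) cannot be omitted).** Let $Z=\pm1$ with equal probabilities. For $1/2<p<2$, take
$$X\sim N(0,1/p),\quad\tau\sim N(0,2-1/p),\quad\epsilon\sim N(0,2-p),\quad Y=pXZ+\epsilon.$$
Then $U\sim N(0,2)$, and $Y\mid(U,Z,\upsilon)\sim N(UZ/2,3/2)$ for every $p$. The coefficient $p$ is quadric-free but not identified.

**Example 3 (skewness with free main effects).** Let $U,V$ be gamma variables of shape two, and let $W$ be uniform on $[0,1]$, all independent. Put $Y=WUV+\epsilon$. By the classical beta–gamma identity (see Lukacs, 1955), $WU$ and $(1-W)U$ are independent standard exponential variables. Hence these data arise from (1.2) with
$$X=WU+1,\qquad Z=V,\qquad Y=XZ-Z+\epsilon.$$
They arise equally from $X=U$, $Z=WV+1$ and $Y=XZ-X+\epsilon$. Both structures satisfy (C1)–(C3), yet they disagree about the main effects and about which predictor is mismeasured. Thus the skewness restriction in Theorem 1(b) cannot simply be dropped.

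## 6. Conclusion

Under (C1)–(C3), a quadric-free interaction in (1.1) determines the covariances of its own measurement errors. For Gaussian predictors, the correction reduces to linear least squares, and its statistical cost is known exactly under (C4)–(C7) with $\alpha>2\omega+1/2$.

Our rates do not cover non-Gaussian predictors, for which (3.6) acquires a cumulant term. We have not shown that Theorem 3 is sharp for smaller $\alpha$, and the choice of $J$ is not adaptive. Independence of the two predictors is used throughout.

## Supplementary Material

### S1. Proof of Theorem 1

Tildes refer to the second structure, and primes to objects built from $Z$ in place of $X$. We drop the index $y$ in (2.4) and write $Y_y=\langle Y,y\rangle$.

**Step 1: Moments that are linear in the response.** Define $u(h)$ and $\tilde\xi(h)$ like $\xi(h)$, from $U$ and $\tilde X$, but always standardize with $C_X$ of the first structure. By (C2), the operators $C_X$, $\tilde C_X$ and $C_U$ are comparable. Hence $\tilde\xi$ has covariance $p^{-1}$ for a bounded positive operator $p$ with bounded inverse, and it obeys a fourth moment bound as in (C3). Define $v,\tilde\zeta,q$ similarly.

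Equating the expectations of $Y_y$, $Y_yu(h)$, $Y_yv(g)$ and $Y_yu(h)v(g)$ in the two structures gives
$$\tilde a=a,\qquad\tilde b=pb,\qquad\tilde b'=qb',\qquad\tilde B=pBq.$$
It therefore suffices to prove $p=I$, since $q=I$ follows by symmetry. Put $\hat\xi(h)=\tilde\xi(ph)$ and $\hat\zeta(g)=\tilde\zeta(qg)$. The second structure then satisfies (2.4) with the *same* $a,b,b',B$ and with $\hat\xi,\hat\zeta$ in place of $\xi,\zeta$. Also, $E\hat\xi(h)\tilde\xi(h_0)=\langle h,h_0\rangle$.

Let $c_r$ and $\tilde c_r$ be the cumulant forms of $\xi$ and $\tilde\xi$, for $r=3,4$. They are bounded multilinear forms. For $h_i\in\operatorname{ran}C_X^{1/2}$, independence shows that the joint cumulant of $Y_y,v(g),u(h_2),\dots,u(h_r)$ equals both $c_r(B_yg,h_2,\dots,h_r)$ and $\tilde c_r(pB_yg,h_2,\dots,h_r)$.

The vectors $B_yg$ span a dense subspace, since otherwise a rank-one $\Delta$ would violate Definition 1. Thus
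$$\tilde c_r(ph_1,h_2,\dots,h_r)=c_r(h_1,\dots,h_r).\tag{S1.1}$$
Evaluating $\tilde c_r(ph_1,ph_2,h_3,\dots)$ in two ways shows that *$p$ can be moved from any argument of $c_r$ to any other*. In the language of Harrison (1975), $p$ lies in the center of these forms.

**Step 2: A Hilbert space of quadratic forms.** Let $\mathcal S$ be the self-adjoint trace class operators on $H_x$. Extend $\xi[S]$ to $\mathcal S$ by continuity, and let $S\in\mathcal S$ fill two arguments of $c_r$ by linearity. Define $\gamma(S)\in H_x$ by $\langle\gamma(S),h\rangle=c_3(S,h)$, and put
$$\pi(S)=\xi[S]-\operatorname{tr}S-\xi(\gamma(S)).$$
This variable is orthogonal to constants and to every $\xi(h)$. Moreover,
$$k(S,S_0):=E\pi(S)\pi(S_0)=2\operatorname{tr}(SS_0)+c(S,S_0),\qquad c(S,S_0):=c_4(S,S_0)-\langle\gamma(S),\gamma(S_0)\rangle.$$
By (C3), $\kappa^{-1}\|S\|_2^2\le k(S,S)\le\kappa\|S\|_1^2$. Let $\mathcal W\supset\mathcal S$ be the completion of $\mathcal S$ under $k$.

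Put $LS=(pS+Sp)/2$. By Step 1, $\gamma(LS)=p\gamma(S)$, and $p$ moves freely among the four vector arguments of $c$. In particular, $L$ is symmetric for $k$. Repeated use of the Cauchy–Schwarz inequality, as in Lax (1954), gives
$$\|LS\|_k^{2^m}\le\|L^{2^m}S\|_k\|S\|_k^{2^m-1}\le\kappa^{1/2}\|p\|^{2^m}\|S\|_1\|S\|_k^{2^m-1}.$$
Letting $m\to\infty$ shows that $L$ extends to a bounded self-adjoint operator on $\mathcal W$.

Define the bounded self-adjoint operator $R$ on $\mathcal W$ by $k(RS,S_0)=2\operatorname{tr}(SS_0)$. It commutes with $L$, because $L$ is symmetric for both forms. Hence $T=R+L(I-R)$ is self-adjoint, commutes with $L$ and $R$, and satisfies
$$k(TS,S_0)=2\operatorname{tr}(SS_0)+c(LS,S_0).\tag{S1.2}$$
For $w\in\mathcal W$, let $\Gamma w$ be the bounded self-adjoint operator on $H_x$ with $\operatorname{tr}\{(\Gamma w)S\}=k(w,S)$ for all $S\in\mathcal S$. Note that $\Gamma RS=2S$.

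**Step 3: Moments that are quadratic in the response.** Let $w\in\mathcal S$ have finite rank and range in $\operatorname{ran}C_X^{1/2}$. Such $w$ are dense in $\mathcal W$. Consider the observable variable
$$\Phi(w)=u[w]-Eu[w]-u(\gamma(w)).$$
Its conditional mean given the latent predictor is $\pi(w)$ in the first structure. In the second, it is $\tilde\pi(w)=\tilde\xi[w]-E\tilde\xi[w]-\tilde\xi(\gamma(w))$. By (S1.1) and (S1.2),
$$E\tilde\pi(w)\hat\xi(h)=0,\qquad E\tilde\pi(w)\hat\xi[S]=k(Tw,S),\qquad E\hat\xi[S]\tilde\xi(h)=\langle p\gamma(S),h\rangle.$$

Define $D:\mathcal W'\to\mathcal S\subset\mathcal W$ by $Dw'=B(\Gamma'w')B^*$. It is bounded, with adjoint $D^*w=B^*(\Gamma w)B$. Since $\Phi'(w')$ is orthogonal to constants and to linear functions of $\zeta$, in the first structure
$$E\{Y_y^2\Phi'(w')\mid X,\tau\}=\xi[Dw']+2\xi\big(B(\Gamma'w')b'\big)+\langle b',(\Gamma'w')b'\rangle.$$
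In the second structure, the same formula holds with $\hat\xi$ and $T'w'$ in place of $\xi$ and $w'$.

Multiply in turn by $\Phi(w)$, by $1$, and by $u(h)$, and take expectations. These exist by independence and the fourth moment bounds. Equating the two structures and extending by continuity gives, for all $w'\in\mathcal W'$,
$$D=TDT',\tag{S1.3}$$
$$\operatorname{tr}(Dw')+\langle b',(\Gamma'w')b'\rangle=\operatorname{tr}(pDT'w')+\langle b',(\Gamma'T'w')b'\rangle,\tag{S1.4}$$
$$\gamma(Dw')+2B(\Gamma'w')b'=p\gamma(DT'w')+2B(\Gamma'T'w')b'.\tag{S1.5}$$

**Step 4: Reduction to finite rank.** Fix $y$ with $B\ne0$. Put $A=BB^*$ and $N=\frac14DR'D^*R$, so that $NS=ASA$ for $S\in\mathcal S$. By (S1.3) and its adjoint $D^*=T'D^*T$,
$$TDR'D^*=TDR'T'D^*T=DR'D^*T.$$
Thus $T$ commutes with $N$.

Let $H_0$ be the algebraic span of the eigenvectors of $A$ with positive eigenvalues. Let $\mathcal F$ be the finite-rank self-adjoint operators with range in $H_0$. An eigenvector of $N$ with eigenvalue $\rho>0$ lies in $\operatorname{ran}D\subset\mathcal S$ and solves $ASA=\rho S$. As $A$ is compact, these eigenspaces are finite-dimensional, and their algebraic sum is $\mathcal F$. Each is invariant under the self-adjoint operator $T$. Therefore *$\mathcal F$ is spanned by eigenvectors of $T$*.

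Let $0\ne S\in\mathcal F$ satisfy $TS=\lambda S$. Since $N$ is a bijection of $\mathcal F$ that commutes with $T$, we can write $S=NS_1$ with $S_1\in\mathcal F$ and $TS_1=\lambda S_1$. Put $w'=\frac14R'D^*RS_1$ and $S^+=B^*S_1B$. Then
$$Dw'=S,\qquad\Gamma'w'=S^+,\qquad\lambda T'w'=\tfrac14R'T'D^*TRS_1=w'.$$
Multiplying (S1.4) and (S1.5) by $\lambda$ yields
$$\operatorname{tr}\{(p-\lambda)S\}=(\lambda-1)\langle b',S^+b'\rangle,\qquad(p-\lambda)\gamma(S)=2(\lambda-1)BS^+b'.\tag{S1.6}$$

**Step 5: Conclusion.** We claim that every such $S$ satisfies
$$\operatorname{tr}\{(p-I)S\}=0.\tag{S1.7}$$
For $\lambda=1$, this is the first equation in (S1.6).

Let $\lambda\ne1$, and put $C=\Gamma S-2S$. This operator represents the form $c(S,\cdot)$, so it commutes with $p$. By (S1.2), the equation $TS=\lambda S$ gives $2S+pC=\lambda(2S+C)$, that is,
$$2(\lambda-1)S=(p-\lambda)C.$$
Hence $S$ commutes with $p$. Its range is finite-dimensional, invariant under $p$, and orthogonal to $\ker(p-\lambda)$.

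Split $S$ along the eigenspaces of $p$ within its range. Each piece is a polynomial in $L$ applied to $S$, so it is again a $\lambda$-eigenvector of $T$ in $\mathcal F$. We may thus assume that $pS=\mu S$ with $\mu\ne\lambda$. Moreover $\mu\ne1$, since $LS=S$ would imply $TS=S$.

We next show that $S^+b'=0$. In case (b), $\gamma=0$, so (S1.6) gives $BS^+b'=0$. As $S^+b'\in\operatorname{ran}B^*$, it vanishes.

In case (a), if the predictors are centered, then $b'=0$. Otherwise the coefficients are kernels, and we define $\ell(C_X^{1/2}f)=\langle EU,f\rangle$. Model (1.1) gives
$$\langle b',g\rangle=\ell(Bg),\qquad\langle qb',g\rangle=\ell(pBqg)$$
in the first and second structures, respectively. Therefore $\langle b',g\rangle=\ell(Bg)=\ell(pBg)$ for all $g$. If $g\in\operatorname{ran}S^+$, then $Bg\in A\operatorname{ran}S_1=\operatorname{ran}S$, so $pBg=\mu Bg$. Since $\mu\ne1$, we get $\langle b',g\rangle=0$. Thus $S^+b'=0$ in this case too.

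Now (S1.6) reads $(\mu-\lambda)\operatorname{tr}S=0$. So $\operatorname{tr}S=0$, and (S1.7) follows.

By linearity, (S1.7) holds on all of $\mathcal F$. Hence $\langle h,(p-I)h\rangle=0$ on $H_0$, and by continuity on the closure of $\operatorname{ran}B_y$. As $y$ was arbitrary, Definition 1 gives $p=I$. ∎

### S2. Proof of Theorem 2

By symmetry, suppose that a bounded self-adjoint $\Delta\ne0$ on $H_x$ satisfies $\langle B_yg,\Delta B_yg\rangle=0$ for all $y,g$.

We may assume that $\Delta B_y\ne0$ for some $y$. Otherwise, the closed span of the ranges of the $B_y$ is a proper nonzero subspace. We then replace $\Delta$ by $e\otimes f+f\otimes e$, with unit vectors $e$ in this subspace and $f$ orthogonal to it.

For small $|t|$, put $p=I+t\Delta$. Take $\tilde X$ and $\tilde\tau$ Gaussian with
$$\tilde C_X=C_X^{1/2}p^{-1}C_X^{1/2},\qquad\tilde C_\tau=C_U-\tilde C_X.$$
These operators are positive and comparable to $C_X$. Keep $Z,\upsilon,\epsilon$ unchanged, and take $\tilde B_y=pB_y$ in the standardization of S1. Different values of $t$ give different coefficients.

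Let $\Sigma$ be the covariance of the standardized surrogate $u$, which does not depend on $t$. Given $(U,Z,\upsilon,\epsilon)$, the variable $Y_y-\langle\epsilon,y\rangle=\tilde\xi(pB_y\zeta)$ is normal with mean $u(\Sigma^{-1}B_y\zeta)$ and variance
$$\langle B_y\zeta,(p-\Sigma^{-1})B_y\zeta\rangle=\langle B_y\zeta,(I-\Sigma^{-1})B_y\zeta\rangle.$$
Neither depends on $t$. This holds for every $y$, so the characteristic functional of $(Y,U,V)$ does not depend on $t$. ∎

### S3. Proof of Theorem 3

All constants and $O_P$ bounds are uniform over $\mathcal M$. Note that $n\asymp J^{2\omega+2\alpha+1}$.

Let $\Pi$ project onto the first $J$ coordinates, and put $G_l^J=\Pi G_l\Pi$, $P_J=\Pi P\Pi$, $Q_J=\Pi Q\Pi$ and $E_l=\hat G_l-G_l^J$. Let $M^J$ consist of the leading blocks of $M$. Define $\mathbf Gh=(G_l^Th)_l$, and define $\mathbf G_J,\hat{\mathbf G},\mathbf E$ similarly. Then $\mathcal A\Delta=\operatorname{sym}(\mathbf G\Delta\mathbf G^*)$, where $\operatorname{sym}$ symmetrizes each block and is a contraction. By (C7), $\|\mathbf G\Lambda\|\le C$.

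**Step 1: Sampling errors.** Assumptions (C4)–(C6) give $E\|Y\|^8\le C$ and $E(u^T\Psi v)^4\le C\|\Psi\|_2^4$. For a deterministic array $\Psi=(\Psi_l)$, the Cauchy–Schwarz inequality gives
$$E\Big(\sum_lY_l\,u^T\Psi_lv\Big)^2\le\sum_lE\{\|Y\|^2(u^T\Psi_lv)^2\}\le C\|\Psi\|_2^2.$$
Thus $E\langle\Psi,\mathbf E\rangle^2\le C\|\Psi\|_2^2/n$. Summing $E(\|Y\|^2u_j^2v_k^2)\le C$ over $j,k\le J$ gives $E\|\mathbf E\|_2^2\le CJ^2/n$.

Next, write $F_i=Y_i\otimes Y_i$ and $H_i=\Pi(v_iv_i^T-\Sigma_v)\Pi$. Then
$$2\hat M=n^{-1}\sum_iF_i\otimes H_i-\bar F\otimes\bar H.$$
The same argument applies to the first term, using (C5) and $E\|F_i\|_2^4\le C$. It applies to the second because $E\langle S,\bar H\rangle^4\le C\|S\|_2^4/n^2$. So $\hat M-M^J$ satisfies the same two bounds as $\mathbf E$. Consequently,
$$W=\hat M-M^J-\operatorname{sym}(\mathbf EP_J\mathbf G_J^*+\mathbf G_JP_J\mathbf E^*)$$
satisfies
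$$E\langle\Psi,W\rangle^2\le C\|\Psi\|_2^2/n,\qquad E\|W\|_2^2\le CJ^2/n.\tag{S3.1}$$
Since $\omega\ge1$, we also have
$$\|\mathbf E\Lambda\|_2=O_P(J^{\alpha+1}n^{-1/2})=O_P(J^{-1/2}),\qquad\|\hat{\mathbf G}\Lambda\|=O_P(1).\tag{S3.2}$$

**Step 2: Truncation errors.** Put $\Pi^\perp=I-\Pi$. By (C7) and $\alpha\ge\omega+1/2$,
$$\|\mathbf G\Pi^\perp\|\le CJ^{-\alpha},\qquad\|\mathbf G\Pi^\perp\|_2^2\le CJ^{1-2\alpha}\le CJ^{-2\omega}.$$
The same bounds hold for the transposed slices. By (3.5) and (C6),
$$\|\Pi^\perp P\mathbf G^*\|_2^2=\sum_l\|\Pi^\perp\theta_l\Sigma_z\|_2^2\le CJ^{-2\omega}.$$
Using $P-P_J=\Pi^\perp P+P\Pi^\perp-\Pi^\perp P\Pi^\perp$, we obtain
$$\|M^J-\mathcal A_JP_J\|_2\le\|\mathbf G(P-P_J)\mathbf G^*\|_2\le CJ^{-\alpha-\omega}\le C(J/n)^{1/2}.\tag{S3.3}$$

**Step 3: The least squares problem.** On symmetric $J\times J$ matrices, define $\mathcal LD=\mathcal A_J(\Lambda D\Lambda)$ and $\hat{\mathcal L}D=\hat{\mathcal A}(\Lambda D\Lambda)$. By (C7), the singular values of $\mathcal L$ are bounded above and away from zero. By (S3.2), $\|\hat{\mathcal L}-\mathcal L\|=O_P(J^{-1/2})$. Hence $\hat{\mathcal L}$ is injective with probability tending to one, and the pseudoinverses satisfy $\|\hat{\mathcal L}^+-\mathcal L^+\|=O_P(J^{-1/2})$.

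On this event, $\hat P=P_J+\Lambda D\Lambda$, where
$$D=\hat{\mathcal L}^+\{W+(M^J-\mathcal A_JP_J)-\operatorname{sym}(\mathbf EP_J\mathbf E^*)\}.$$
Write $D=D_1+D_2$ with $D_1=\mathcal L^+W$. Then $D_1$ satisfies the bounds in (S3.1). By (S3.1)–(S3.3),
$$\|D_2\|_2=O_P\{J^{-1/2}Jn^{-1/2}+(J/n)^{1/2}+J^2/n\}=O_P\{(J/n)^{1/2}\}.$$
Similarly, $\hat Q=Q_J+\Lambda D'\Lambda$, with the same bounds for $D'$.

**Step 4: The risk.** By (C6), the coordinates outside $\mathcal I$ contribute at most $\kappa J^{-2\omega}$. By Step 2,
$$\sum_l\|P_JG_l^JQ_J-\Pi\theta_l\Pi\|_2^2\le C\sum_l\|G_l-G_l^J\|_2^2\le CJ^{-2\omega}.$$
It remains to bound, on $\mathcal I$, the squared norms of the four terms in
$$\hat P\hat G_l\hat Q-P_JG_l^JQ_J=P_JE_lQ_J+\Lambda D\Lambda\hat G_lQ_J+P_J\hat G_l\Lambda D'\Lambda+\Lambda D\Lambda\hat G_l\Lambda D'\Lambda.$$
The first contributes $O_P(J^2/n)=O_P(J^{-2\omega})$.

Split the second as
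$$\Lambda D_1\Lambda G_l^JQ_J+\Lambda D_1\Lambda E_lQ_J+\Lambda D_2\Lambda\hat G_lQ_J.$$
The last two parts contribute at most
$$CJ^{2\alpha}\big(\|D_1\|_2^2\|\mathbf E\Lambda\|^2+\|D_2\|_2^2\|\hat{\mathbf G}\Lambda\|^2\big)=O_P(J^{2\alpha+1}/n).$$
The $(l,j,k)$ entry of the first part is $j^\alpha e_j^TD_1h_{lk}$, where $h_{lk}=\Lambda G_l^JQ_Je_k$ is deterministic and has bounded norm. By (S3.1), its expected contribution is at most
$$\frac Cn\sum_{\mathcal I}j^{2\alpha}\le\frac Cn\sum_{l,k}\Big(\frac J{l^{\nu/\omega}k}\Big)^{2\alpha+1}\le\frac{CJ^{2\alpha+1}}n,$$
because $\nu(2\alpha+1)>\omega$. Since $J^{2\alpha+1}/n\asymp J^{-2\omega}$, the second term has the required order. The third is treated symmetrically.

For the fourth term, fix $(j,k)$ with $jk\le J$. The sum over $l$ of its squared entries is at most
$$(jk)^{2\alpha}\|\hat{\mathbf G}\Lambda\|^2\|De_j\|^2J^{2\alpha}\|D'e_k\|^2.$$
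The total is therefore
$$O_P(J^{4\alpha}\|D\|_2^2\|D'\|_2^2)=O_P(J^{4\alpha+4}/n^2)=O_P(J^{2-4\omega}).$$
This is $O_P(J^{-2\omega})$, because $\omega\ge1$. ∎

### S4. Proof of Theorem 4

We prove both parts together. For (i), take $\theta_1^0=\Lambda^{-1}$ and $\theta_l^0=0$ for $l>1$, so that $\|\theta^0\|_K<\infty$. For (ii), use the given $\theta^0$ and set $\alpha=\omega+1/2$. Put $s(h)=\sum_ll^{2\nu}\|(\theta_l^0)^Th\|^2$. In both cases,
$$J^{-1}\sum_{J<j\le2J}s(e_j)\le CJ^{-2\alpha}.\tag{S4.1}$$

Choose a coordinate vector $e=e_{j_0}$ with $m^2:=\sum_l\|(\theta_l^0)^Te\|^2>0$. Let $J=\lceil n^{1/(2\omega+2\alpha+1)}\rceil$, with $n$ so large that $J\ge j_0$. Let $\delta=cJ^{-\omega}$ for a small $c>0$. For $\sigma\in\{-1,1\}^J$, put
$$w=J^{-1/2}\sum_{i=1}^J\sigma_ie_{J+i},\qquad P_\sigma=I+\delta(we^T+ew^T),\qquad\theta_l^\sigma=P_\sigma\theta_l^0.$$

Take all variables Gaussian, with $\Sigma_x=P_\sigma^{-1}$, $\Sigma_z=I$, $\Sigma_u=\Sigma_v=2I$, and independent $\epsilon_l\sim N(0,l^{-2\nu})$. Then $G_l=\theta_l^0$ for every $\sigma$, and
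$$\|P_\sigma-I\|=\delta,\qquad\|\theta^\sigma-\theta^0\|_K\le2\delta(2J)^\omega\|\theta^0\|_K=2^{\omega+1}c\|\theta^0\|_K.$$
For small $c$, these structures belong to $\mathcal M$ in case (i) and to $\mathcal N$ in case (ii). The reference structure is the one with $\delta=0$.

Revealing $(z,\upsilon)$ can only increase the Kullback–Leibler divergence, and the law of $(u,z,\upsilon)$ is the same in all these structures. Let $F$ have columns $l^\nu\theta_l^0z$. Given $(u,z,\upsilon)$, the sequence $(l^\nu Y_l)_l$ is Gaussian with mean $F^Tu/2$ and covariance $I+F^T(P_\sigma-I/2)F\ge I$.

For Gaussian laws with equal means and covariances $S,S_0\ge I$, the divergence is at most its symmetrized version,
$$\tfrac12\operatorname{tr}\{S_0^{-1}(S-S_0)S^{-1}(S-S_0)\}\le\tfrac12\|S-S_0\|_2^2.$$
This bound passes to infinite sequences through their finite-dimensional marginals. The divergence of one observation from the reference is therefore at most
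$$2\delta^2E(\|F^Tw\|^2\|F^Te\|^2)\le6\delta^2s(w)s(e).$$
Average over uniform $\sigma$ and use (S4.1). The mean divergence of the whole sample is at most $Cc^2nJ^{-2\omega-2\alpha}\le Cc^2J$.

Let $d_H$ denote Hamming distance. Rows $J+1,\dots,2J$ show that
$$\|\theta^\sigma-\theta^{\sigma'}\|_2^2\ge4\delta^2m^2d_H(\sigma,\sigma')/J.$$
Given an estimator $\tilde\theta$, let $\hat\sigma$ index the nearest $\theta^\sigma$. Here $\mathcal E=4\|\tilde\theta-\theta^\sigma\|_2^2$, so $\mathcal E<\delta^2m^2$ implies $d_H(\hat\sigma,\sigma)<J/4$.

If the data are drawn from the reference structure independently of $\sigma$, the latter event has probability at most $e^{-J/8}$, by Hoeffding's inequality. The data processing inequality applied to its indicator, as in Fano's method (Tsybakov, 2009), gives
$$2^{-J}\sum_\sigma\mathbb P_\sigma(\mathcal E<c^2m^2J^{-2\omega})\le\frac{Cc^2J+\log2}{J/8}.$$
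Letting $n\to\infty$ and then $c\to0$ proves both statements. ∎
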